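# Lower-Level Constraints in Bilevel Optimization: A Tight Dimension-Free Bound for Regularized Gap Functions on Linear-Quadratic Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The doubly regularized gap function of Yao, Yin, Zeng and Zhang replaces a constrained convex lower level by one smooth inequality. Their algorithm reaches stationarity residual $\epsilon$ and gap $\delta$ in $O(\epsilon^{-2}\delta^{-2})$ iterations, provided that the penalized objective stays bounded along the run. We prove that, for fixed regularization parameters, the optimal dimension-free oracle complexity is $\Theta(\epsilon^{-2}\delta^{-1})$, and that linear-quadratic problems already attain it.

The lower bound covers all randomized algorithms and all penalty parameters. Its instances have a linear upper-level objective, a convex quadratic lower-level objective, known linear constraints, and data bounded by an absolute constant. Their dimension is polynomial in $1/\epsilon$ and $1/\delta$ for deterministic algorithms, and exponential for randomized ones.

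A warm start gives the matching upper bound for Lipschitz-smooth data on compact sets, if an initial lower-level multiplier lies well below the truncation level. Both bounds extend to convex-concave minimax lower levels.

## 1 Introduction

In bilevel optimization, an upper-level (UL) decision is evaluated at the solution of a lower-level (LL) problem. In applications such as hyperparameter selection and adversarial learning, the LL problem has constraints of its own. This leads to

$$
\min_{x\in X,\,y\in Y}F(x,y)\quad\text{s.t.}\quad y\in\operatorname*{argmin}_{y'\in Y}\{f(x,y'):g(x,y')\le0\},\tag{1}
$$

where $X,Y$ are closed convex sets, and $f$ and the $p$ components of $g$ are convex in $y$.

Yao, Yin, Zeng and Zhang [1] encode LL optimality by a smooth gap function $\mathcal G_\gamma\ge0$. Their single-loop algorithm, BiC-GAFFA, takes gradient steps on $F+c_k\mathcal G_\gamma$. For $c_k$ of order $k^\rho$ with $0<\rho<1/2$, their Theorem 4.5 gives residual $O(K^{-(1-2\rho)/2})$ after $K$ steps. It also gives gap $O(K^{-\rho})$ if the penalized values remain bounded. For target residual $\epsilon$ and target gap $\delta$, this amounts to $O(\epsilon^{-2}\delta^{-2})$ steps.

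One might hope to remove the dependence on $\delta$ for smooth data. For unconstrained strongly convex lower levels, Lipschitz Hessians make a large penalty almost free [2]. The standard nonconvex lower bound [3] uses non-polynomial functions, and placing them in $F$ gives only $\Omega(\epsilon^{-2})$. This suggests the question: *how much must lower-level accuracy cost, and do simple data make it cheaper?*

We determine the cost and show that linear-quadratic data do not reduce it. Appendix A.1 discusses further related work.

- **A lower bound on linear-quadratic problems.** For fixed $\gamma$ and sufficiently large dimension, every randomized algorithm needs $\Omega(\epsilon^{-2}\delta^{-1})$ oracle calls. This holds with $F$ and $g$ linear, $f$ convex quadratic, $X$ and $Y$ polytopes, and all data of norm at most $10$. The algorithm may choose any penalty parameter. It may also use Hessian-vector products and exact LL solutions.

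- **A matching upper bound.** Under Assumption 4.1 and a bound on one LL multiplier, warm-started BiC-GAFFA needs $O(\epsilon^{-2}\delta^{-1})$ calls. No boundedness along the run is assumed.

- **The same complexity for minimax lower levels.** Both bounds hold for smooth convex-concave lower levels on compact sets. The convergence analysis of this case was left open in [1].

The lower bound is the main contribution. We know of no earlier lower bound for this criterion that grows as $\delta\to0$.

## 2 Regularized gap function and oracle model

Fix $\gamma=(\gamma_1,\gamma_2)>0$. Write $\mathcal L=f+z^{\mathsf T}g$ and $w=(x,y,z)$. The gap function of [1], which builds on Fukushima's [4], is

$$
\mathcal G_\gamma(w)=\max_{\theta\in Y,\ \lambda\ge0}\Big\{\mathcal L(x,y,\lambda)-\frac{\|\lambda-z\|^2}{2\gamma_2}-\mathcal L(x,\theta,z)-\frac{\|\theta-y\|^2}{2\gamma_1}\Big\}.\tag{2}
$$

Its maximizer $(\theta^*,\lambda^*)$ is unique, and $\lambda^*=[z+\gamma_2g(x,y)]_+$. For continuously differentiable $f,g$ that are convex in $y$, Lemma 2.2 of [1] gives

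$$
\nabla\mathcal G_\gamma(w)=\begin{pmatrix}\nabla_x\mathcal L(x,y,\lambda^*)-\nabla_x\mathcal L(x,\theta^*,z)\\ \nabla_y\mathcal L(x,y,\lambda^*)-(y-\theta^*)/\gamma_1\\ (\lambda^*-z)/\gamma_2-g(x,\theta^*)\end{pmatrix}.\tag{3}
$$

The maximand in (2) is strongly concave and vanishes at $(\theta,\lambda)=(y,z)$. Hence

$$
\frac{\|\theta^*-y\|^2}{2\gamma_1}+\frac{\|\lambda^*-z\|^2}{2\gamma_2}\le\mathcal G_\gamma(w).\tag{4}
$$

Let $Z=[0,r]^p$ and $\psi_c=F+c\,\mathcal G_\gamma$.

**Definition 2.1.** A point $w\in X\times Y\times Z$ is *$(\epsilon,\delta)$-stationary* if $\mathcal G_\gamma(w)\le\delta$ and, for some $c\ge0$,

$$
R_c(w):=\operatorname{dist}\big(0,\nabla\psi_c(w)+\mathcal N_{X\times Y\times Z}(w)\big)\le\epsilon.
$$

These are the two quantities bounded in [1]. Leaving $c$ unrestricted makes the lower bound stronger.

**Definition 2.2.** The class $\mathcal Q$ consists of the problems (1), in any dimension, such that:

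1. $F$ and $g$ are linear, $p=1$, and $f$ is a jointly convex quadratic;
2. $X$ and $Y$ are polytopes;
3. the Hessian of $f$, all coefficient vectors, and all points of $X$ and $Y$ have norm at most $10$;
4. for each $x\in X$, the LL solution and its multiplier are unique, and the multiplier lies in $[0,1]$.

An algorithm knows $X,Y,F,g$ and has unlimited computing power. One *oracle call* returns one of the following, at arguments of its choice: the pair $(f,\nabla f)$, a Hessian-vector product of $f$, the exact LL solution, or the pair $(\mathcal G_\gamma,\nabla\mathcal G_\gamma)$. Our upper bounds use only values, gradients and projections onto $X,Y,Z$.

**Remark 2.3.** Suppose that $F$ is linear, $f$ is a convex quadratic, and the lower level is unconstrained. Then

$$
\mathcal G_\gamma=\tfrac12\nabla_yf^{\mathsf T}(\nabla^2_{yy}f+I/\gamma_1)^{-1}\nabla_yf,
$$

so $\psi_c$ is convex. On $\mathcal Q$, all nonconvexity therefore comes from the LL constraints.

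## 3 Gap function-based hard instances

We build a chain of $T$ links whose last link must be completed at every approximately stationary point.

The main obstacle is the multiplier. In our instance, a gap of size $\delta$ determines $z$ only up to a constant. This freedom shifts the threshold of each link by far more than its width, which could disable a plain chain. We therefore stagger the thresholds, so that only a window of links responds to any given shift. An extra UL variable moves the window, and two-dimensional *gates* drive it forward wherever the chain is complete.

### 3.1 The proposed instance

Set $\delta_\gamma=\min\{1,\gamma_1,\gamma_2\}^2/(32\max\{\gamma_1,\gamma_2\})$. For $0<\epsilon\le10^{-8}$ and $0<\delta\le\delta_\gamma$, define

$$
m=\lfloor\sqrt{\delta_\gamma/\delta}\rfloor,\qquad n=\lfloor10^{-8}/\epsilon\rfloor,\qquad P=mn^2,\qquad T=mP=m^2n^2,\tag{5}
$$

$$
A=25\sqrt P,\qquad H=40\sqrt m,\qquad D=20AH=20000\sqrt T.
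$$

Note that $m\le\sqrt T\le P$. For $0\le i\le T$, let $\ell_i=D$ if $P$ divides $i$, and $\ell_i=20$ otherwise.

**Hidden vectors.** Let $M\ge2$ be an integer and $d\ge2$ an even integer, both chosen later. Let $\Delta\subset\mathbb R^M$ be the probability simplex. Choose vertices $u_0,\dots,u_T$ of $d^{-1/2}\Delta^d$; these are unit vectors. Choose also sign vectors

$$
\xi_1,\dots,\xi_T,\ \xi'_0,\dots,\xi'_m\in\{(1,-1),(-1,1)\}^{d/2}.
$$

The vectors $u_0$ and $\xi'_0$ are fixed and known. The others are hidden.

**LL cells.** Let $\bar V$ be the product of the cells $C$ in the table, where $1\le i\le T$, $0\le j\le m$ and $1\le k\le d$. The table also defines a vector $a$ by its components $a_C$.

| Cell | Set $C$ | $a_C$ | Input |
|---|---|---|---|
| link $(i,k)$ | $d^{-1/2}[0,\ell_{i-1}+\ell_i]$ | $d^{-1/2}$ | $d^{-1/2}\big(\xi_{ik}(s_{i-1}+s_i)+\zeta-i/P-5\big)$ |
| gate $(j,k)$ | $d^{-1/2}Q$ | $d^{-1/2}(A,0)$ | $d^{-1/2}\big(A(\zeta-j+2),\ \xi'_{jk}s_{jP}-D/4\big)$ |
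| starter | $[0,(2m+2)A]$ | $A$ | $A(\zeta+2m+1)$ |

Here $Q$ is the trapezoid $\{(v_1,v_2):0\le v_1\le4A,\ Hv_1\le v_2\le D\}$.

**UL variables.** The quantities $s_i$ and $\zeta$ are linear functions of $\bar x=(\bar x_0,\dots,\bar x_{T+1})$, which ranges over

$$
\bar X=\{Du_0\}\times\prod_{i=1}^T\big(\ell_id^{-1/2}\Delta^d\big)\times\big[-m\|a\|,\,2m\|a\|\big].
$$

They are $s_i=\langle u_i,\bar x_i\rangle\in[0,\ell_i]$ and $\zeta=\bar x_{T+1}/\|a\|\in[-m,2m]$. In particular, $s_0=D$. Write the vector of inputs as $W_0\bar x+b$, where $b$ collects the terms free of $s$ and $\zeta$. Define $\chi$ by $\langle\chi,\bar x\rangle=200P\zeta$.

**The bilevel problem.** Set

$$
\mu=10^{-5}/n,\qquad\tau=\mu/m^2,\qquad\sigma=\tau/500.
$$

Call a matrix $W$ *admissible* if $\|W-W_0\|\le\sigma$. For such a matrix, let $X=\tau\bar X$, $y=(v,t)$, $Y=\tau\bar V\times[-1,2]$, and

$$
\begin{aligned}
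F(x,y)&=\mu\langle\chi,x\rangle-t,\qquad g(y)=\frac{t-\mu\langle a,v\rangle}{m},\\
f(x,y)&=\tfrac12\|v\|^2-\langle v,Wx+\tau b\rangle+\tfrac92\|x\|^2-g(y).
\end{aligned}\tag{6}
$$

Only $W$ depends on the hidden vectors.

**Lemma 3.1.** *For admissible $W$, problem (6) belongs to $\mathcal Q$. Each oracle call can be answered with two matrix-vector products by $W$ or $W^{\mathsf T}$.*

### 3.2 Approximately stationary points

The projection onto a cell $C$ is piecewise affine. Each face of $C$ gives one closed piece, namely the face plus its normal cone. The linear part on this piece is the orthogonal projector onto the directions of the face.

A vector $\varphi=(\varphi_C)$ is a *response at $q$* if each $\varphi_C$ equals $J_Ca_C$, where $J_C$ is a convex combination of the linear parts of the pieces that meet the open ball with center $q_C$ and radius $\|a_C\|$.

The next lemma eliminates the penalty parameter.

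**Lemma 3.2.** *Let $W$ be admissible, let $(x,y,z)$ be $(\epsilon,\delta)$-stationary for (6), and put $\bar x=x/\tau$. Then $|z-1|<1/2$. Moreover, there are $\kappa\in[0.9,1.1]$ and a response $\varphi$ at $q=W_0\bar x+b+m(z-1)a$ such that*

$$
\big\langle W_0^{\mathsf T}\varphi-\chi/\kappa,\ x'-\bar x\big\rangle\le\tfrac18\|x'-\bar x\|\qquad\text{for all }x'\in\bar X.\tag{7}
$$

**Proposition 3.3.** *Under the hypotheses of Lemma 3.2, $\langle u_T,\bar x_T\rangle\ge D/2$.*

Appendix A.2 contains the proofs for this section.

## 4 Non-asymptotic complexity analysis

### 4.1 General assumptions

The upper bound applies to the following nonlinear setting, which is that of [1] and contains $\mathcal Q$.

**Assumption 4.1.** The sets $X,Y$ are compact and convex. The functions $F,f,g$ are continuously differentiable near $X\times Y$ and have Lipschitz gradients on it. The function $f$ and the components of $g$ are convex in $y$.

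With a constant penalty $c$, BiC-GAFFA is the iteration

$$
\begin{aligned}
\theta^{k+1}&=\operatorname{Proj}_Y\big(\theta^k-\eta[\nabla_y\mathcal L(x^k,\theta^k,z^k)+(\theta^k-y^k)/\gamma_1]\big),\\
w^{k+1}&=\operatorname{Proj}_{X\times Y\times Z}(w^k-\alpha\widehat\nabla^k).
\end{aligned}\tag{8}
$$

Here $\widehat\nabla^k$ is $\nabla\psi_c(w^k)/c$ with $\theta^{k+1}$ substituted for $\theta^*$ in (3).

### 4.2 Complexity results

**Theorem 4.2 (Lower bound).** *Fix $\gamma>0$ and $r\in(0,\infty]$. Let $0<\epsilon\le10^{-8}$ and $0<\delta\le\delta_\gamma$, and let $T=\Theta(\delta_\gamma\epsilon^{-2}\delta^{-1})$ be given by (5). Consider an algorithm that makes fewer than $T/2$ oracle calls.*

1. *If it is deterministic, there is a problem in $\mathcal Q$ of dimension $O(T^6)$ on which its output is not $(\epsilon,\delta)$-stationary.*
2. *If it is randomized, there is a problem in $\mathcal Q$ of dimension $\exp(O(T\log 2T))$ on which its output is $(\epsilon,\delta)$-stationary with probability at most $1/10$.*

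**Theorem 4.3 (Upper bound).** *Let Assumption 4.1 hold, with $0<r<\infty$ and $\epsilon,\delta\in(0,1]$. Suppose that the LL problem at a given $x^0\in X$ has a solution with a multiplier in $[0,r/2]^p$. Run $O(1/\delta)$ extragradient steps at $x^0$, followed by $O(\epsilon^{-2}\delta^{-1})$ steps of (8) with suitable constant step sizes and $c=\Theta(1/\delta)$. Then a computable choice of iterate is $(\epsilon,\delta)$-stationary.*

*The constants depend only on $\gamma,r,p$, the Lipschitz constants of $\nabla F,\nabla f,g,\nabla g$, and bounds on $\|g\|$, the diameter of $Y$ and the range of $F$.*

**Corollary 4.4.** *Fix $\gamma>0$ and $2\le r<\infty$. For small $\epsilon$ and $\delta$, the deterministic and randomized oracle complexities of $(\epsilon,\delta)$-stationarity on $\mathcal Q$ are both $\Theta(\epsilon^{-2}\delta^{-1})$. In particular, for $\rho_1,\rho_2>0$, a budget of $K$ calls can guarantee residual $O(K^{-\rho_1})$ and gap $O(K^{-\rho_2})$ uniformly on $\mathcal Q$ if and only if*

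$$
2\rho_1+\rho_2\le1.
$$

**Remark 4.5.** The rates in [1] have $2\rho_1+\rho_2=1-\rho$. At gap $O(K^{-\rho})$, their residual exponent $(1-2\rho)/2$ can thus be raised to $(1-\rho)/2$ and no further. Bounds on third or higher derivatives cannot help, since these derivatives vanish on $\mathcal Q$.

Appendix A.3 contains the proofs for this section.

## 5 Extension to minimax lower-level problems

Section 5 of [1] requires instead that $(y,z)$ be a saddle point of a convex-concave function $f(x,\cdot,\cdot)$ on $Y\times Z$. The objective $F$ may then depend on $z$. The corresponding gap function is (2) with $f$ in place of $\mathcal L$ and with $\lambda\in Z$. Definition 2.1 applies to it unchanged.

**Theorem 5.1.** *Fix $\gamma>0$. Let $X,Y,Z$ be compact and convex. Let $F,f$ be continuously differentiable near their product, with Lipschitz gradients on it, and let $f$ be convex in $y$ and concave in $z$. For $\epsilon,\delta\in(0,1]$, an $(\epsilon,\delta)$-stationary point can be found with $O(\epsilon^{-2}\delta^{-1})$ gradients and projections.*

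*Conversely, the lower bounds of Theorem 4.2 hold for such problems with $F$ linear, $f$ quadratic, $X,Y$ polytopes, $Z=[0,2]$, and all data bounded by an absolute constant.*

The proof is in Appendix A.4.

## 6 Discussion and conclusion

For fixed regularization parameters, the gap reformulation has dimension-free complexity $\Theta(\epsilon^{-2}\delta^{-1})$ in the setting of Theorem 4.3. The iteration of [1] attains this bound after a warm start. The worst case already occurs for linear-quadratic problems whose lower level is solved exactly by one matrix-vector product and one projection.

**Limitations and future work.** The randomized lower bound uses exponential dimension, and we do not know whether polynomial dimension suffices. The LL objective in (6) is linear in $t$, so uniformly strongly convex lower levels are not covered. We have not optimized the constants or the dependence on $\gamma$. The results concern Definition 2.1 and make no claim about other stationarity measures.

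## A Appendix

Section A.1 reviews related work. Sections A.2, A.3 and A.4 prove the results of Sections 3, 4 and 5.

### A.1 Additional related work

**Gap functions and first-order algorithms.** Bai, Zeng and Zhang [5] show that limits of $(\epsilon,\delta)$-stationary points are C-stationary under constraint qualifications. Rates of the same form as in [1] were obtained for the Moreau gap in [6]. Alcantara, Inoue and Takeda [7] obtain $\widetilde O(\epsilon^{-3})$ for KKT points of a fixed relaxation of that gap, under a constraint qualification.

Lu and Mei [8] and Shen et al. [9] use KKT conditions based on the value function. The latter obtain $\widetilde O(\epsilon^{-4})$ for minimax lower levels, and for constrained ones under Slater's condition. Both papers start from a nearly optimal LL point, and Theorem 4.3 borrows this device. Its descent argument follows the merit function of [1].

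**Lower bounds.** Existing bilevel lower bounds include hypergradient bounds for strongly convex lower levels [10] and intractability of hyper-objective stationarity for convex ones [11]. These concern different criteria. The single-level paper [12] includes an $\Omega(\epsilon^{-2})$ bound on projections for deterministic algorithms, with a known quadratic objective and a hidden feasible set. In our instances the sets are known and a matrix is hidden.

**Techniques.** Chain constructions and resisting oracles come from [3, 13]. Rounding a vertex of a sliced polytope is the idea of Beck and Fiala [14]. Hiding a vector in Gaussian noise and bounding its overlap with adaptive queries is due to Simchowitz, El Alaoui and Recht [15]. We prove the chain version needed here.

### A.2 Proofs in Section 3

#### A.2.1 Proof of Lemma 3.1

We have $\|a\|^2=T+625(m+2)P$. Hence

$$
25\sqrt T\le\|a\|\le44\sqrt T,\qquad\|\chi\|=200P/\|a\|\le8n.
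$$

For $\bar x\in\bar X$ and $\bar v\in\bar V$, summing over blocks gives

$$
\begin{aligned}
\|\bar x\|^2&\le400T+(m+1)D^2+4m^2\|a\|^2,\\
\|\bar v\|^2&\le1600T+(m+1)(5D^2+16A^2)+(2m+2)^2A^2,\\
\|b\|^2&\le(m+5)^2T+(m+1)\big((m+2)^2A^2+D^2/16\big)+(2m+1)^2A^2,\\
0\le\langle a,\bar v\rangle&\le40T+2(m+1)D+6(m+1)A^2\le10^5T.
\end{aligned}
$$

The first three right-hand sides are at most $10^{10}m^2T=\tau^{-2}$. On $X\times Y$ we therefore have

$$
\|x\|,\ \|v\|,\ \|\tau b\|\le1,\qquad0\le\mu\langle a,v\rangle\le1,\qquad\|\nabla F\|,\ \|\nabla g\|\le\sqrt2.\tag{9}
$$

Let $U$ have columns $u_i$. Let $\Xi$ have columns $d^{-1/2}\xi_i$ and $d^{-1/2}\xi'_j$, the latter placed in the second coordinates of the gates. Each column is padded with zeros outside its block. Both matrices have orthonormal columns, and

$$
W_0=E_0+\Xi BU^{\mathsf T},\tag{10}
$$

where $E_0\bar x=\zeta a$ and $Bs=\big((s_{i-1}+s_i)_i,(s_{jP})_j\big)$. Since $\|E_0\|=1$, $\|B\|\le\sqrt5$, and the two terms act on disjoint coordinates, $\|W_0\|\le\sqrt6$. Thus $\|W\|\le3$, and the Hessian of $f$ is positive semidefinite with norm at most $10$.

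The term $-g$ in $f$ is nonnegative on the LL feasible set. By (9), a choice of $t$ makes it zero for every $v$. The unique LL solution is therefore

$$
v=\operatorname{Proj}_{\tau\bar V}(Wx+\tau b),\qquad t=\mu\langle a,v\rangle.
$$

This $t$ is interior to $[-1,2]$, so the multiplier is uniquely $1$. Hence (6) belongs to $\mathcal Q$.

The LL solution needs only $Wx$. Values, gradients and Hessian-vector products of $f$ need one product on each side. Finally, write $\theta^*=(\theta_v,\theta_t)$. Then

$$
\begin{aligned}
\theta_v&=\operatorname{Proj}_{\tau\bar V}\frac{v+\gamma_1\big(Wx+\tau b+(z-1)\mu a/m\big)}{1+\gamma_1},\\
\theta_t&=\operatorname{Proj}_{[-1,2]}\big(t-\gamma_1(z-1)/m\big).
\end{aligned}\tag{11}
$$

By (3), the pair $(\mathcal G_\gamma,\nabla\mathcal G_\gamma)$ needs only $Wx$ and $W^{\mathsf T}(v-\theta_v)$. ∎

#### A.2.2 Proof of Lemma 3.2

**Step 1: the scalar variables are interior.** By (4) and (5),

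$$
m|t-\theta_t|,\ \ m|\lambda^*-z|\ \le\ \tfrac14\min\{1,\gamma_1,\gamma_2\}.\tag{12}
$$

Suppose $z\ge3/2$. By (12), the second projection in (11) is active, so $\theta_t=-1$. Then $t\le-3/4$, and (9) gives $g\le-3/(4m)$. Hence $z-\lambda^*\ge\min\{3/2,3\gamma_2/(4m)\}$, contradicting (12).

Suppose $z\le1/2$. In the same way, $\theta_t=2$, $t\ge7/4$ and $g\ge3/(4m)$. Hence $\lambda^*-z\ge\min\{3/2,3\gamma_2/(4m)\}$, again a contradiction.

Thus $|z-1|<1/2$ and $0<\lambda^*<2$. It follows that $\lambda^*-z=\gamma_2g$, so $|g|\le1/(4m)$ and $t\in[-1/4,5/4]$. Both $t$ and $\theta_t$ are therefore interior, and $t-\theta_t=\gamma_1(z-1)/m$.

**Step 2: elimination of $c$.** Take $c$ with $R_c\le\epsilon$. By (3) and Step 1,

$$
\partial_t\psi_c=\kappa-1,\qquad\kappa:=c(\lambda^*-z)/m.
$$

Hence $|\kappa-1|\le\epsilon$. Put $h=m(\lambda^*-z)$. Then $h>0$ and $c\tau h=\kappa\mu$, and (12) gives $h(1+1/\gamma_1)\le1/2$. Define

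$$
\bar v=v/\tau,\qquad\bar\theta=\theta_v/\tau,\qquad\nu=(\bar v-\bar\theta)/h,
$$

$$
e'=(W-W_0)\bar x,\qquad\tilde q=q+e'+h\nu/\gamma_1.
$$

Note that $\|e'\|\le\sigma/\tau=1/500$. The optimality condition for $\theta_v$ reads $\bar\theta=\operatorname{Proj}_{\bar V}(\tilde q)$. Formula (3) gives

$$
\nabla_v\psi_c=\frac{\kappa\mu}{h}(\bar v-\tilde q-ha),\qquad\nabla_x\psi_c=\kappa\mu\,(\chi/\kappa-W^{\mathsf T}\nu).
$$

Since $\epsilon/(\kappa\mu)\le1/500$, there is a vector $e$ with $\|e\|\le1/500$ such that

$$
h\nu=\operatorname{Proj}_{\bar V}\big(\tilde q+h(a+e)\big)-\operatorname{Proj}_{\bar V}(\tilde q).\tag{13}
$$

For the same reason,

$$
\langle W^{\mathsf T}\nu-\chi/\kappa,\ x'-\bar x\rangle\le\|x'-\bar x\|/500\qquad\text{for all }x'\in\bar X.\tag{14}
$$

**Step 3: $\nu$ is close to a response.** The projection acts cell by cell and is nonexpansive, so $\|\nu_C\|\le\|a_C+e_C\|$.

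Suppose first that $\|e_C\|+\|e'_C\|\le\|a_C\|/4$. The segment from $\tilde q_C$ to $\tilde q_C+h(a_C+e_C)$ then stays within distance

$$
\big(\tfrac14+\tfrac54h(1+1/\gamma_1)\big)\|a_C\|<\|a_C\|
$$

of $q_C$. Splitting this segment among the affine pieces, (13) gives $\nu_C=J_C(a_C+e_C)$ for a matrix $J_C$ allowed in the definition of a response. Set $\varphi_C=J_Ca_C$. Then $\|\nu_C-\varphi_C\|\le\|e_C\|$.

For every other cell, choose any allowed $\varphi_C$. Then

$$
\|\nu_C-\varphi_C\|\le2\|a_C\|+\|e_C\|\le9\|e_C\|+8\|e'_C\|.
$$

Together these bounds give $\|\nu-\varphi\|\le17/500$. Also, $\sigma\|\nu\|\le\sigma(\|a\|+1)\le1/500$. Hence $\|W^{\mathsf T}\nu-W_0^{\mathsf T}\varphi\|\le52/500$, and (14) implies (7). ∎

#### A.2.3 An auxiliary lemma

Put $\omega=\zeta+m(z-1)$. The vector $q$ is the input column of the table with $\omega$ in place of $\zeta$. By Lemma 3.2, $|\omega-\zeta|<m/2$, so $\omega\in[-2m,3m]$. Call $\xi_{ik}$ or $\xi'_{jk}$ the *sign* of the corresponding cell.

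**Lemma A.1.** *Every response $\varphi$ at $q$ is coordinatewise nonnegative and has the following properties.*

*(a) Suppose $|\omega-i/P|\le4$. Links of index $i$ and sign $-1$ have $\varphi_C=0$. If also $s_{i-1}+s_i\ge10$, those of sign $+1$ have $\varphi_C=a_C$.*

*(b) The links contribute at most $124P$ to $\langle a,\varphi\rangle$.*

*(c) A gate of index $j$ has $\varphi_C=0$ if its sign is $-1$ or $s_{jP}<10$.*

*(d) A gate of index $j$ has $\varphi_C=a_C$ if its sign is $+1$, $s_{jP}\ge D/2$ and $|\omega-j|\le1$.*

*(e) The gates with $|\omega-j|\ge3$ contribute at most $P$ to $\langle a,\varphi\rangle$.*

*(f) The starter has $\varphi_C=A$ if $\omega\le0$, and $\varphi_C=0$ if $\omega\ge2$.*

*Proof.* For an interval, the linear parts are $0$ and $1$. For $Q$, they are $0$, $I$, and the projectors onto $(1,0)$, $(0,1)$ and $(1,H)$. All have nonnegative entries, so $\varphi\ge0$. In the rest of the proof, rescale links and gates by $\sqrt d$. Their balls then have radii $1$ and $A$.

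(a) For sign $-1$, the input is at most $-1$. For sign $+1$ with $s_{i-1}+s_i\ge10$, it lies in $[1,\ell_{i-1}+\ell_i-1]$.

(b) Each index $i$ contributes at most $1$. At most $2m\le2P$ indices have $\ell_{i-1}=D$ or $\ell_i=D$. For any other index, a nonzero response requires an input in $(-1,41)$. This forces $\omega-i/P\in(-36,86)$, which holds for at most $122P$ indices.

(c) Every point $q'$ of the ball satisfies $q'_2\le10-D/4+A\le-D/5$ and $q'_1\le6mA$. Since $HD/5=6400mA$, we have $q'_2<0$ and $q'_1+Hq'_2<0$. The ball thus lies in the normal cone of $Q$ at the vertex $0$.

(d) Every point of the ball satisfies $0<q'_1<4A$ and $4AH=D/5<q'_2<D$. The ball thus lies in $Q$.

(e) The ball misses the strip $0\le q'_1\le4A$. This strip contains the two pieces whose linear parts are $I$ and the projector onto $(1,0)$. Every other linear part has upper-left entry at most $H^{-2}$. The total contribution is therefore at most $(m+1)A^2/H^2\le P$.

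(f) The input lies in $[A,(2m+1)A]$ in the first case. It is at least $(2m+3)A$ in the second. ∎

#### A.2.4 Proof of Proposition 3.3

Let $\Phi=\langle a,\varphi\rangle$, which is a sum of nonnegative terms. Varying only the last coordinate in (7) gives

$$
(\Phi-200P/\kappa)(\zeta'-\zeta)\le\tfrac18\|a\|\,|\zeta'-\zeta|\le6P|\zeta'-\zeta|
$$

for all $\zeta'\in[-m,2m]$. If $\omega<m$, then $\zeta$ can be increased. If $\omega>0$, it can be decreased. Hence

$$
\omega<m\ \Longrightarrow\ \Phi\le229P,\qquad\qquad\omega>0\ \Longrightarrow\ \Phi\ge175P.\tag{15}
$$

**Step 1: the chain has started near $\omega$.** If $\omega\le0$, part (f) gives $\Phi\ge A^2=625P$, contradicting (15). So $\omega>0$.

We claim that some $j\in\{0,\dots,m\}$ satisfies

$$
|\omega-j|<3\qquad\text{and}\qquad s_{jP}\ge10.\tag{16}
$$

If $\omega<2$, take $j=0$. If $\omega\ge2$ and no such $j$ exists, parts (b), (c), (e) and (f) give $\Phi\le125P$. This contradicts (15).

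**Step 2: the chain is complete near $\omega$.** Let $\mathcal I=\{0\le i\le T:|\omega-i/P|\le3\}$. This is an interval of integers containing $jP$.

Take $i\in\mathcal I$ with $i\ge1$, and suppose that $s_i$ or one of its neighbors in the chain is at least $10$. Apply (7) with $\bar x_i$ replaced by $\ell_iu_i$ and all other blocks unchanged. This move has length at most $2\ell_i$.

The move affects only the links of indices $i$ and $i+1$ and the gates of index $i/P$, where these exist. By (a) and (c), the affected cells of sign $-1$ contribute zero. Those of sign $+1$ contribute nonnegatively. By (a), at least $d/2$ affected links have sign $+1$ and response $d^{-1/2}$. Therefore

$$
\tfrac12(\ell_i-s_i)\le\tfrac18\cdot2\ell_i,
$$

so $s_i\ge\ell_i/2\ge10$. We also know that $s_0=\ell_0$. Starting from (16) and moving outward, we obtain $s_i\ge\ell_i/2$ for every $i\in\mathcal I$.

**Step 3: $\omega$ lies at the end of the chain.** Suppose $\omega<m$. Then $\lceil\omega\rceil P\in\mathcal I$, so (d) applies to half of the gates of index $\lceil\omega\rceil$. This gives $\Phi\ge A^2/2>312P$, contradicting (15).

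Thus $\omega\ge m$. By (16), $0\le\omega-m\le\omega-j<3$, so $T\in\mathcal I$. Step 2 now gives $s_T\ge D/2$. ∎

### A.3 Proofs in Section 4

#### A.3.1 Proof of Theorem 4.2

By Lemma 3.1, we may assume that the algorithm makes exactly $T-1$ products by $W$ or $W^{\mathsf T}$, with query vectors $\pi_1,\dots,\pi_{T-1}$. We may also assume that its output satisfies $x\in X$. Extend the algorithm arbitrarily to transcripts that do not come from an admissible matrix.

Let $\pi_T$ be the block $x_T/(\tau D)$ of the output, padded with zeros. Then $\|\pi_T\|\le1$.

**Levels and centering.** In (10), assign *level* $i$ to the columns built from $u_i$ and $\xi_i$. Assign level $jP$ to the column built from $\xi'_j$. Each nonzero entry of $B$ joins columns whose levels differ by at most one. At most $3T$ columns have positive level.

Each column of positive level is a vertex of a product of simplices $\Sigma$. For $u_i$, the factors are $d^{-1/2}\Delta$. For sign vectors, they are the segments with endpoints $\pm d^{-1/2}(1,-1)$. Every factor has diameter at most $\sqrt{8/d}$.

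Take $M=\lceil400/\sigma^2\rceil$. The barycenter $o_\Sigma$ of $\Sigma$ then has norm at most $M^{-1/2}\le\sigma/20$. Every vector of $\Sigma-o_\Sigma$ is orthogonal to $o_\Sigma$, and hence has norm at most $1$.

We will replace each column of positive level by a *proxy* in $\Sigma-o_\Sigma$ at distance at most $\sigma/10$ from it. Let $\widetilde W$ be the resulting version of (10). Different columns have disjoint supports, so

$$
\|\widetilde W-W_0\|\le2\sqrt5\,\sigma/10\le\sigma/2.
$$

Let $\widetilde W^{(k)}$ be obtained by setting the proxies of level greater than $k$ to zero. For $k\ge1$, let $\mathcal E_k(\pi)$ be the sum of the squared inner products of $\pi$ with the proxies of level at least $k$ that lie in the same space as $\pi$.

The difference $\widetilde W-\widetilde W^{(k)}$ involves only proxies of level at least $k$. Its coefficient matrix is obtained by zeroing entries of the nonnegative matrix $B$, so it has norm at most $\sqrt5$. Consequently,

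$$
\|(\widetilde W-\widetilde W^{(k)})\pi\|^2\le5\,\mathcal E_k(\pi),\tag{17}
$$

and the same bound holds for the transpose.

If $W$ is admissible and the output is $(\epsilon,\delta)$-stationary, Proposition 3.3 gives $\langle u_T,\pi_T\rangle\ge1/2$. In that case

$$
\mathcal E_T(\pi_T)\ge1/16.\tag{18}
$$

**Deterministic algorithms.** Let $d$ be the least even integer with $d\ge3200T/\sigma^2$. For $k=1,\dots,T$, we choose the columns of level $k$ after seeing $\pi_k$.

For each such column, consider the polytope of points $u\in\Sigma$ such that $u-o_\Sigma$ is orthogonal to those of $\pi_1,\dots,\pi_k$ that lie in its space. This polytope contains $o_\Sigma$, so it has a vertex $u$.

At most $k$ equations were imposed, so $u$ lies in a face of $\Sigma$ of dimension at most $k$. All but at most $k$ of its components are therefore vertices of their factors. Hence $u$ is within $\sqrt{8k/d}\le\sigma/20$ of a vertex of $\Sigma$. Take that vertex as the column and $u-o_\Sigma$ as its proxy.

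For $k<T$, answer the $k$-th query using $\widetilde W^{(k)}$. By construction, $\mathcal E_k(\pi_k)=0$ for every $k$. By (17), all answers agree with the admissible matrix $W=\widetilde W$. Inequality (18) fails, so the output is not $(\epsilon,\delta)$-stationary.

Since $1/\sigma=O(T)$, the dimension is $O(TMd)=O(T^6)$.

**Randomized algorithms.** Choose the columns of positive level independently and uniformly among the vertices of their sets $\Sigma$. Subtract $o_\Sigma$ to obtain the proxies.

Let $\tilde u$ be a proxy and let $\pi$ be fixed with $\|\pi\|\le1$. Then $\langle\tilde u,\pi\rangle$ is a sum of independent centered terms, one for each factor. By Hoeffding's lemma, it is sub-Gaussian with variance parameter $2/d$. Thus

$$
\mathbb E\exp\big(d\langle\tilde u,\pi\rangle^2/8\big)\le\sqrt2.\tag{19}
$$

Both dimensions of $W_0$ are at most $N=6TMd$. Let $\Gamma$ be an independent matrix with standard Gaussian entries, and put

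$$
W=\widetilde W+\varsigma\Gamma,\qquad\varsigma=\sigma/(6\sqrt N).
$$

The Gaussian norm bound [16] states that $\|\Gamma\|\le3\sqrt N$ with probability at least $1-e^{-N/2}$. So $W$ is admissible with probability at least $1/2$.

Fix the algorithm's random seed. By Gram–Schmidt, we may assume that its queries on each side are orthonormal, replacing any redundant query by a new orthogonal one. Put $\varepsilon_k=\mathbb E\,\mathcal E_k(\pi_k)$.

For $0\le k<T$, let $\mathbb P_k$ be the joint law of the columns and the first $k$ answers. Let $\mathbb P'_k$ be the same law when the oracle uses $\widetilde W^{(k)}+\varsigma\Gamma$ instead.

Condition on the columns and on the answers before a query $W\pi_l$. Let $\Pi$ project onto the orthogonal complement of the earlier queries to $W^{\mathsf T}$. The component $(I-\Pi)W\pi_l$ is determined by earlier answers, in the same way under both laws.

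By rotational invariance, the block of $\Gamma$ orthogonal to all earlier queries is still standard Gaussian. Hence $\Pi W\pi_l$ is Gaussian with covariance $\varsigma^2\Pi$ under both laws, and the two means differ by $\Pi(\widetilde W-\widetilde W^{(k)})\pi_l$. Queries to $W^{\mathsf T}$ are treated symmetrically.

We have $\mathcal E_k\le\mathcal E_l$ for $l\le k$. The chain rule for relative entropy and (17) therefore give

$$
\mathrm{KL}(\mathbb P_k\,\|\,\mathbb P'_k)\le\frac5{2\varsigma^2}\sum_{l\le k}\varepsilon_l.
$$

Under $\mathbb P'_k$, the vector $\pi_{k+1}$ is independent of every proxy $\tilde u$ of level greater than $k$. So (19) applies to this pair. The Donsker–Varadhan inequality

$$
\mathbb E_{\mathbb P}\,\Theta\le\mathrm{KL}(\mathbb P\,\|\,\mathbb P')+\log\mathbb E_{\mathbb P'}e^{\Theta}
$$

then yields

$$
\frac d8\,\mathbb E\langle\tilde u,\pi_{k+1}\rangle^2\le1+\frac5{2\varsigma^2}\sum_{l\le k}\varepsilon_l.
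$$

Sum over at most $3T$ proxies and use $\varsigma^{-2}=216TMd/\sigma^2$. We obtain

$$
\varepsilon_{k+1}\le\Lambda\Big(\frac1d+\sum_{l\le k}\varepsilon_l\Big),\qquad\Lambda=\frac{12960\,T^2M}{\sigma^2}.
$$

The constant $\Lambda$ does not depend on $d$. By induction, $\varepsilon_T\le(1+\Lambda)^T/d$.

Let $d$ be the least even integer with $d\ge320(1+\Lambda)^T$. By Markov's inequality, (18) has probability at most $1/20$ for every seed. Average over seeds and condition on admissibility. The algorithm then succeeds with probability at most $1/10$, so the same bound holds for some fixed admissible $W$.

Since $\Lambda=O(T^6)$, the dimension is $\exp(O(T\log2T))$. ∎

#### A.3.2 Proofs of Theorem 4.3 and Corollary 4.4

**Warm start.** The operator $\mathcal A(y,z)=(\nabla_y\mathcal L(x^0,y,z),-g(x^0,y))$ is monotone on $Y\times Z$. Let $L_0>0$ be a Lipschitz constant for it. The given LL solution and multiplier $\mathbf u^*=(y^*,z^*)$ solve its variational inequality.

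The extragradient method [17] with step $1/(2L_0)$ satisfies

$$
\|\mathbf u^{k+1}-\mathbf u^*\|^2\le\|\mathbf u^k-\mathbf u^*\|^2-\tfrac34\|\mathbf u^{k+1/2}-\mathbf u^k\|^2.
$$

At $\mathbf u^{k+1/2}$, the set $\mathcal A+\mathcal N_{Y\times Z}$ contains a vector of norm at most $3L_0\|\mathbf u^{k+1/2}-\mathbf u^k\|$. The shortest of $K_0$ half-steps thus gives a point $(y,z)$ with a residual $(e_y,e_z)$ of norm $O(K_0^{-1/2})$.

Let $e_+\ge0$ be the part of the normal vector that comes from the bounds $z_i\le r$. Then

$$
(e_y,e_z-e_+)\in\mathcal A(y,z)+\mathcal N_{Y\times\mathbb R^p_+}(y,z).
$$

The operator on the right is monotone and contains $0$ at $\mathbf u^*$. Hence

$$
\tfrac r2\|e_+\|\le\langle e_+,z-z^*\rangle\le\langle e_y,y-y^*\rangle+\langle e_z,z-z^*\rangle=O(K_0^{-1/2}).
$$

Convexity of $\mathcal L$ in $y$ and linearity in $z$, applied in (2), now give

$$
\mathcal G_\gamma(x^0,y,z)\le\tfrac{\gamma_1}2\|e_y\|^2+\tfrac{\gamma_2}2\|e_z-e_+\|^2=O(1/K_0).
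$$

After $O(1/\delta)$ steps we therefore have a point $w^0$ with $(1+2\gamma_1)\mathcal G_\gamma(w^0)\le\delta/2$. Set $\theta^0=y^0$.

**Descent.** Let $B_F\ge1$ bound $\max F-\min F$. Put

$$
c=2B_F/\delta,\qquad\Psi=(F-\min F)/c+\mathcal G_\gamma.
$$

Write $e_k=\|\theta^k-\theta^*(w^k)\|$ and $\varrho_k=\|w^{k+1}-w^k\|$.

The subproblem defining $\theta^*$ is $1/\gamma_1$-strongly convex, and its gradient is Lipschitz in $(w,\theta)$. Also, $\lambda^*$ is bounded and Lipschitz. Together with (3), this gives the following standard facts (compare Lemmas A.1–A.3 of [1]). For a small constant $\eta$, there are constants $L>0$ and $\beta\in(0,1)$, independent of $c\ge1$, such that $\theta^*$ and $\nabla\Psi$ are $L$-Lipschitz and

$$
\|\theta^{k+1}-\theta^*(w^k)\|\le(1-\beta)e_k,\qquad\|\widehat\nabla^k-\nabla\Psi(w^k)\|\le Le_k.\tag{20}
$$

The projection inequality and (20) imply

$$
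\begin{aligned}
\Psi(w^{k+1})&\le\Psi(w^k)-(1/\alpha-L/2)\varrho_k^2+Le_k\varrho_k,\\
e_{k+1}^2&\le\big((1-\beta)e_k+L\varrho_k\big)^2\le(1-\beta)e_k^2+L^2\varrho_k^2/\beta.
\end{aligned}
$$

Choose $1/\alpha=L/2+3L^2/(2\beta)+\beta/2$, and set $V_k=\Psi(w^k)+e_k^2$. Young's inequality gives

$$
V_{k+1}\le V_k-\tfrac\beta2(\varrho_k^2+e_k^2).
$$

By (4) and the warm start, $V_0\le\delta$. Consequently, $\mathcal G_\gamma(w^k)\le\delta$ for every $k$, and $\sum_k(\varrho_k^2+e_k^2)\le2\delta/\beta$.

**Output.** By (20), $\beta e_k\le\|\theta^{k+1}-\theta^k\|\le2e_k$. Choose the index $k<K$ that minimizes the observable quantity $\varrho_k^2+\|\theta^{k+1}-\theta^k\|^2$. For this index, $\varrho_k^2+e_k^2=O(\delta/K)$. The optimality condition of the second projection in (8) yields

$$
R_c(w^{k+1})\le c\big[(L+1/\alpha)\varrho_k+Le_k\big]=O\big((\delta K)^{-1/2}\big).
$$

Thus $K=O(\epsilon^{-2}\delta^{-1})$ suffices, which proves Theorem 4.3.

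For $r\ge2$, the hypotheses of Theorem 4.3 hold on $\mathcal Q$ with uniform constants. Together with Theorem 4.2, this gives the first assertion of Corollary 4.4. For the second, take $\epsilon$ and $\delta$ to be constant multiples of $K^{-\rho_1}$ and $K^{-\rho_2}$. The required number of calls is then of order $K^{2\rho_1+\rho_2}$. ∎

### A.4 Proof of Theorem 5.1

**Upper bound.** As in Algorithm 2 of [1], track both $\theta^*$ and $\lambda^*$ by one projected gradient step on their subproblems. Both subproblems are strongly convex when written as minimizations, and their gradients are Lipschitz in all variables.

By Danskin's theorem, (3) holds with $f$ in place of $\mathcal L$ and $\nabla_zf(x,\theta^*,z)$ in place of $g(x,\theta^*)$. Hence (20) and the accompanying Lipschitz bounds hold for the pair $(\theta,\lambda)$.

A saddle point at $x^0$ exists by compactness. Run extragradient on $(\nabla_yf,-\nabla_zf)$ over $Y\times Z$. A residual $(e_y,e_z)$ now bounds the gap directly by $(\gamma_1\|e_y\|^2+\gamma_2\|e_z\|^2)/2$. So $O(1/\delta)$ steps give a point $w^0$ whose gap is at most $\delta/(2+4\max\{\gamma_1,\gamma_2\})$.

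Set $(\theta^0,\lambda^0)=(y^0,z^0)$. By (4), $V_0\le\delta$. The descent and output arguments of Section A.3.2 then apply unchanged.

**Lower bound.** Take the Lagrangian of (6) as the LL saddle function, with $Z=[0,2]$. It is quadratic, convex in $y$ and affine in $z$, and its coefficients are bounded by an absolute constant. Each oracle call still costs at most two products.

The only change in the gap function is that $\lambda^*=\operatorname{Proj}_{[0,2]}(z+\gamma_2g)$. The two lower bounds on $|\lambda^*-z|$ in Step 1 of Section A.2.2 remain valid for this projection. That step again gives $0<\lambda^*<2$, so the projection is inactive. Lemma 3.2, Proposition 3.3 and the proof of Theorem 4.2 therefore hold as written. ∎
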